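# Classification Under Rich Hypotheses: Every VC Class Can Be Learned from Selfish Agents at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must choose one classifier from a concept class, using labels reported by selfish agents who care only about their own expected risk. We first show that strategyproofness is too much to ask even when the data are almost consistent. Once a single threshold is added to the two constant hypotheses, the worst-case risk of every randomized strategyproof mechanism stays bounded away from zero as the optimal risk $r^*$ tends to zero. Our main result is that this obstacle disappears if we assume only that agents avoid strictly dominated messages. For every class of VC dimension $d$ and every $\epsilon>0$, we design a finite randomized mechanism, without payments, that returns a concept from the class with expected risk at most $\mathrm{poly}(d/\epsilon)\cdot r^*+\epsilon$. Neither this bound nor the number of labels requested depends on the number of agents or on their distributions. The mechanism asks for a set of approved classifiers in addition to labels, and its guarantee is informative when $r^*$ is polynomially small in $\epsilon/d$.

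## Introduction

If a concept class has finite VC dimension, and one of its members fits the data almost perfectly, then a good member can be found from a small sample. This basic fact presumes that whoever supplies the labels has no stake in the outcome. We ask whether it survives when the labels come from agents who must all live with the chosen classifier, and who may lie in order to change it.

Meir, Procaccia and Rosenschein (2008) introduced this problem and solved it for the class of two constant functions. They posed richer classes as the next goal. Subsequent work pursued that goal through *strategyproof* mechanisms, under which truth-telling is always optimal, and its positive results need all agents to hold the same points, or each agent to hold few points.

The learning theorem of the original paper suggests a different route. Its mechanism is not strategyproof. Instead, it ensures that the lies an agent might want to tell do little harm. We develop this idea for arbitrary VC classes.

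### Motivating Examples

Suppose that several hospitals must adopt a common screening rule. Each serves a different population, and wants the rule to be accurate on its own patients. Some rule may be nearly perfect for all of them. Yet the rule that one hospital likes best may fix a handful of its own cases while misclassifying most patients elsewhere. Letting a random hospital decide is then disastrous, and pooling the reports invites manipulation.

The same difficulty arises when banks share a fraud filter, or when regional offices share an inspection standard. The parties are close to agreement, and we would like to find the classifier on which they nearly agree without guessing what they believe about one another.

### Overview of Models and Results

We begin with a model in which each agent controls a public set of points with private labels. An agent's *risk* is the fraction of its points that are misclassified. The global risk is the fraction of all points that are misclassified, and $r^*$ is its optimal value.

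Our first result (Theorem 3) concerns two agents and three concepts: the two constants and one threshold. There is an absolute constant $\epsilon_0>0$ such that, for every $\delta>0$, every randomized strategyproof mechanism has risk at least $\epsilon_0$ on some dataset with $r^*\le\delta$. Hence a guarantee of the form $\alpha r^*+\epsilon$ with $\epsilon<\epsilon_0$ is impossible in dominant strategies, however large the constant $\alpha$ is.

We then give up dominant strategies, and assume only that an agent never sends a message when some other message gives it strictly lower expected risk *whatever the others do*. No prior, equilibrium or verification is involved. We construct a mechanism that, with high probability, finds a concept that is good for every agent whenever some concept is nearly perfect for every agent (Theorem 6).

Finally, we move to a learning theoretic model, where each agent has its own distribution and the mechanism sees only samples. Our main result (Theorem 9) is that for every class of VC dimension $d\ge1$ and every $\epsilon\in(0,1]$, some mechanism has expected risk at most

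$$O\!\left(d^6\epsilon^{-10}\ln^6(2d/\epsilon)\right)\cdot r^*+\epsilon$$

under the same assumption on behavior. It requests $\mathrm{poly}(d/\epsilon)$ labels in total. This covers, for example, linear separators and conjunctions.

This is a low-noise guarantee, not a constant-factor approximation. The mechanism depends on $\epsilon$, and its messages can be exponentially long in $d$. Theorem 3 shows that even a guarantee of this kind is beyond strategyproof mechanisms.

### Related Work

For two functions, Meir et al. (2008) obtained tight ratios of 3 (deterministic) and 2 (randomized), and risk $2r^*+\epsilon$ from samples. When all agents share the same points, random dictatorship gives a constant ratio for every class (Meir, Procaccia, and Rosenschein 2009), and the optimal ratio for $n$ agents is $3-2/n$ (Meir et al. 2011).

Closest to our work is that of Meir, Procaccia and Rosenschein (2010; 2012) on inputs that are not shared. They proved lower bounds that grow with the size of the dataset. They also analyzed the Iterative Random Dictator mechanism for particular classes, with a ratio that depends on the number of points per agent. Our upper bound has no such dependence, and Theorem 3 shows that strategyproof mechanisms cannot avoid it, even with an additive error. Dekel, Fischer and Procaccia (2008) studied the analogous regression problem, and Balkanski and Zhu (2024) studied mechanisms that receive advice.

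Theorem 3 is related to Hylland's theorem that strategyproof and unanimous cardinal rules are random dictatorships (Hylland 1980; Dutta, Peters, and Sen 2007), and to approximate versions for ordinal rules (Leung, Lui, and Pass 2015). We do not assume exact unanimity, and the relevant agents are arbitrarily close to indifference between two concepts. We therefore give a direct proof.

Implementation in undominated strategies goes back to Börgers (1991) and Jackson (1992), and Babaioff, Lavi and Pavlov (2009) applied it to approximation. It has no revelation principle (Carroll 2014), and it is known to outperform dominant strategies in some economic settings (Li and Dworczak 2021; Mukherjee, Muto, and Sen 2024).

Our mechanism borrows several ideas. Abreu and Matsushima (1992) used a small chance of dictatorship to create strict incentives. Nissim, Smorodinsky and Tennenholtz (2012) combined an almost truthful rule with a rarely used strictly truthful one. Fiat et al. (2013) used strict incentives to confine undominated reports to a neighborhood of the truth. Our penalty resembles the logarithmic term in the payments of Huang and Kannan (2012), although ours is a lottery borne by all agents. The new step is to make it in each agent's own interest to accept classifiers that are slightly worse than its favorite.

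## A Simple Setting

Let $C$ be a class of functions from an input space $\mathcal X$ to $\{+,-\}$. Each agent $i\in\{1,\dots,n\}$ controls a public set $X_i$ of $m_i$ points, whose labels it alone knows. The *subjective risk* $R_i(c)$ is the fraction of these points that $c$ mislabels. With weights $w_i=m_i/\sum_j m_j$, the *global risk* and the *optimal risk* are

$$R(c)=\sum_i w_iR_i(c),\qquad r^*=\inf_{c\in C}R(c).$$

The risk of a lottery over concepts is its expected risk.

A *mechanism* offers each agent a finite set of messages, which may depend on the public points, and maps each profile of messages to a lottery over $C$. There are no payments. A mechanism is *strategyproof* (SP) if the messages are labelings, and reporting the true labels always minimizes an agent's subjective risk.

**Definition 1.** A message of agent $i$ is *strictly dominated* if some other message gives $i$ strictly lower subjective risk against every profile of messages of the other agents. Otherwise it is *undominated*.

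**Remark 2.** A best response to any belief is undominated. A guarantee for all undominated messages therefore holds in every Nash equilibrium, and in every Bayes–Nash equilibrium under every prior. It also holds when the agents' beliefs are mistaken. On the other side, the revelation principle extends a lower bound for SP mechanisms to all mechanisms in which agents have dominant strategies.

### Strategyproof Mechanisms

Let $\mathcal X=\mathbb R$ and $C=\{c_+,c_-,c_0\}$. Here $c_+$ and $c_-$ are the constant functions, and $c_0$ is negative to the left of the origin and positive to its right.

Give each of two agents $k$ points. Agent 1 has $(1-\delta)k$ points on the left and $\delta k$ on the right, and agent 2 has the reverse. If agent 1's labels are all negative and agent 2's are all positive, then $c_0$ has risk $\delta$, while each agent's favorite concept has risk $1/2$. So random dictatorship fails badly. The next theorem shows that every SP mechanism fails on some labeling of such points.

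**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every $\delta>0$ there are two sets of points of equal size such that every randomized SP mechanism for $\{c_+,c_-,c_0\}$ has risk at least $\epsilon_0$ on some labeling with $r^*\le\delta$.*

*Proof.* We may assume that $1/\delta$ is an integer and at least 3. Use the points above. Suppose that for every multiple $k$ of $1/\delta$, some SP mechanism has risk below $\epsilon$ whenever $r^*\le\delta$. We bound $\epsilon$ from below by a positive constant that does not depend on $\delta$.

**Preferences as angles.** Represent a lottery by $p=(\Pr[c_+],\Pr[c_-])$. The concepts are then the vertices $v_+=(1,0)$, $v_-=(0,1)$ and $v_0=(0,0)$ of a triangle. An agent's risk is a constant minus $u\cdot p$. The first coordinate of $u$ is its number of positive minus negative labels on the left, divided by $k$. The second is its number of negative minus positive labels on the right, divided by $k$.

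For agent 1, the possible vectors $u$ form a grid of spacing $2/k$ in the rectangle $[-(1-\delta),1-\delta]\times[-\delta,\delta]$, including its corners. For agent 2 the coordinates are exchanged. Given an angle $\phi$, take the boundary point of the agent's rectangle in the direction $e(\phi)=(\cos\phi,\sin\phi)$, and fix a labeling that realizes a nearest grid point. Let $p_k(\phi_1,\phi_2)$ be the outcome on these labelings.

Boundary points have norm at least $\delta$, so SP gives

$$e(\phi_1)\cdot\big(p_k(\phi_1,\phi_2)-p_k(\phi_1',\phi_2)\big)\ge-o(1)\tag{1}$$

uniformly in the angles as $k\to\infty$. The same holds for agent 2.

**What accuracy forces.** Let $W_\phi=(\phi-\delta,\phi+\delta)$. Since $\tan\delta\le\delta/(1-\delta)$, agent 1 gives all its left points the same label when its angle is in $W_0$ or $W_\pi$. Likewise, agent 2 gives all its right points the same label when its angle is in $W_{\pm\pi/2}$. Consider the three windows

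$$W_0\times W_{-\pi/2},\qquad W_\pi\times W_{\pi/2},\qquad W_\pi\times W_{-\pi/2}.$$

On them, the concepts $c_+$, $c_-$ and $c_0$, respectively, have risk at most $\delta$. The other two concepts have risk at least $(1-\delta)/2\ge1/3$. Hence on each window the designated concept is missed with probability at most $3\epsilon$.

Next define the arcs

$$J_+=[-70^\circ,40^\circ],\qquad J_-=[50^\circ,160^\circ],\qquad J_0=[200^\circ,250^\circ].$$

For $s\in\{+,-,0\}$, $\phi\in J_s$ and $s'\ne s$, we have $1/10\le e(\phi)\cdot(v_s-v_{s'})\le2$. By (1), moving one agent's angle into $J_s$ therefore multiplies the probability of missing $c_s$ by at most 20, up to an additive $o(1)$. Start in the window of $c_s$ and move the two agents in turn. This shows that on $J_s\times J_s$, the concept $c_s$ is missed with probability at most $1200\epsilon+o(1)$.

The functions $p_k$ are uniformly bounded step functions on the torus, so a subsequence has a weak-* limit $p$ in $L^\infty$. The bounds above are affine in $p_k$. They hold for $p$ almost everywhere, without the $o(1)$, and $p$ takes values in the triangle.

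**What strategyproofness forces.** For smooth real functions $f,g$ on the circle, define

$$M(f,g)=\iint p(\phi_1,\phi_2)f'(\phi_1)g'(\phi_2)\,d\phi_1d\phi_2,\qquad f^\circ(\phi)=f(\phi)-f(\phi+\pi).$$

**Lemma 4.** *$M(f,g)$ depends only on the pointwise product $f^\circ g^\circ$, and it does so linearly.*

*Proof.* Let $\psi\ge0$ be smooth on the torus. By (1), the function

$$t\mapsto\iint\psi(\phi_1,\phi_2)\,e(\phi_1)\cdot\big(p(\phi_1,\phi_2)-p(\phi_1+t,\phi_2)\big)$$

is nonnegative, and it vanishes at $t=0$. A change of variables moves the shift onto $\psi e$, so the function is smooth and its derivative at 0 is zero. Identifying $\mathbb R^2$ with $\mathbb C$, this says

$$\iint\Big[p\,\partial_1\big(\psi e^{-\mathrm i\phi_1}\big)+\bar p\,\partial_1\big(\psi e^{\mathrm i\phi_1}\big)\Big]=0.$$

By linearity, the identity holds for all smooth complex $\psi$.

Let $\hat p(j,l)=\iint p\,e^{-\mathrm i(j\phi_1+l\phi_2)}$. Taking $\psi=e^{-\mathrm i((j-1)\phi_1+l\phi_2)}$ gives

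$$j\,\hat p(j,l)=(2-j)\,\overline{\hat p(2-j,-l)}.$$

Put $q(j,l)=jl\,\hat p(j,l)$. This equation and its counterpart for agent 2 yield

$$q(j,l)=-\overline{q(2-j,-l)},\qquad q(j,l)=-\overline{q(-j,2-l)}.$$

Applying one after the other gives $q(j,l)=q(j-2,l+2)$. Since $q$ vanishes on both axes, $q(j,l)=0$ unless $j$ and $l$ are both odd. When they are both odd, $q(j,l)=\nu(j+l)$ for some sequence $\nu$.

Write $f=\sum_jf_je^{-\mathrm ij\phi}$, and similarly for $g$. Then

$$M(f,g)=-\sum_{j,l}q(j,l)f_jg_l=-\sum_{\sigma\text{ even}}\nu(\sigma)\sum_{\substack{j+l=\sigma\\ j,l\text{ odd}}}f_jg_l .$$

The sums converge absolutely, as $|q(j,l)|=O(|jl|)$ and $f,g$ are smooth. The inner sum is one quarter of the corresponding Fourier coefficient of $f^\circ g^\circ$. □

**Combining the two.** Let $f$ rise monotonically from 0 to 1 within $W_0$, fall monotonically back to 0 within $W_\pi$, and be locally constant elsewhere. Let $g$ similarly rise within $W_{-\pi/2}$ and fall within $W_{\pi/2}$.

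Then $M(f,g)$ is a signed sum of four weighted averages of $p$. The windows of $c_+$ and $c_-$ have positive sign. The window of $c_0$ and the set $W_0\times W_{\pi/2}$ have negative sign. The two coordinates of $M(f,g)$ therefore sum to at least

$$2(1-3\epsilon)-3\epsilon-1=1-9\epsilon.\tag{2}$$

On the other hand, the interiors of the three arcs $J_s$ cover the circle modulo $\pi$, and each arc is shorter than $\pi$. So we can fix, independently of $\delta$, smooth functions $\chi_s,\xi_s$ with values in $[0,1]$ and support in $J_s$, such that $\xi_s=1$ on the support of $\chi_s$ and

$$\sum_s\big(\chi_s(\phi)+\chi_s(\phi+\pi)\big)=1.$$

The function $F=f^\circ g^\circ$ has period $\pi$, satisfies $|F|\le1$, and has total variation at most 8. Since $J_s$ is disjoint from $J_s+\pi$,

$$(F\chi_s)^\circ(\phi)\,\xi_s^\circ(\phi)=F(\phi)\big(\chi_s(\phi)+\chi_s(\phi+\pi)\big).$$

Lemma 4 now gives $M(f,g)=\sum_sM(F\chi_s,\xi_s)$.

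In the term indexed by $s$ we may replace $p$ by $p-v_s$, because derivatives integrate to zero. On $J_s\times J_s$ we have $|p-v_s|\le2400\epsilon$, and the total variations of $F\chi_s$ and $\xi_s$ are bounded by absolute constants. Hence $|M(f,g)|\le K\epsilon$ for an absolute constant $K$. With (2), this gives $\epsilon\ge1/(9+2K)$. Any smaller positive $\epsilon_0$ proves the theorem. □

### Mechanisms in Undominated Strategies

A dictator fails because it insists on its exact favorite. The obvious repair is to make each agent tolerate all concepts near the one it names. However, an agent can then shift its report to push unwanted concepts out of this neighborhood, and the shift may also exclude the concept that is good for everybody. Rarely rewarding accurate reports deters only shifts that are much larger than the neighborhood.

We therefore make tolerance *voluntary*. An agent may reject any concept, so it gains very little by misrepresenting its favorite. We then charge all agents a small penalty, which decreases as they get closer to agreement. The penalty is calibrated so that accepting a nearly perfect concept always pays, even if that concept displaces a better one.

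The mechanism selects from a finite nonempty set $H\subseteq C$ and serves at most $n$ agents. It has parameters $\theta\in(0,1/4]$ and $\Lambda\ge1+\ln|H|$. Set

$$L=\left\lceil\frac{20n}{\theta^2}\right\rceil,\qquad\kappa=\frac1{2nL^2\Lambda},\qquad\eta=\frac{\kappa\theta}{4n}.\tag{3}$$

Thus $1/\eta=O(n^4\Lambda/\theta^5)$. We will use the bounds $\kappa\le1/2$, $\eta\le\theta/(8n)$ and $2\eta\le1/L$.

Let $\Delta_i(h,g)$ be the fraction of agent $i$'s points on which $h$ and $g$ disagree. This distance is public. Call $i$ *active* if there are $g_i,g_i'\in H$ with $\Delta_i(g_i,g_i')>\theta$, and fix such a pair. Number the active agents first. If no agent is active, the mechanism returns any member of $H$. Otherwise, define the *penalty lottery* $B$: choose a uniformly random active agent $i$, and return $g_i$ or $g_i'$ with equal probability.

**Mechanism 1**

1. Each active agent $i$ reports labels for its points and a set $A_i\subseteq H$. Its *nominee* $z_i$ is the member of $H$ with the fewest errors on the reported labels, with ties broken in a fixed order. Agent $i$ *accepts* $h$ if $h\in A_i$ and $\Delta_i(h,z_i)\le\theta$. Otherwise it *rejects* $h$.
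2. A concept accepted by all active agents has *rank* 0. If $i$ is the first agent to reject $h$, the rank of $h$ is
$$(n-i)(L+1)+1+\lfloor L\,\Delta_i(h,z_i)\rfloor .$$
3. Let $\tau$ be the minimum rank and $T$ the set of concepts that attain it. Set
$$\Psi=\Lambda(\tau+1)-\sum_{t=1}^{|T|}\frac1t .$$
4. Return a concept as follows.
   - (a) With probability $\theta$, return the nominee of a uniformly random active agent.
   - (b) With probability $1/L$, choose an active agent and a concept $h\in H$ uniformly and independently. Return $h$ if that agent accepts it, and otherwise draw from $B$.
   - (c) With probability $b=\kappa\Psi$, draw from $B$.
   - (d) With the remaining probability $a=1-\theta-1/L-b$, return a uniformly random member of $T$.

Ranks are at most $n(L+1)$, and the harmonic sum is at most $\Lambda$. So $0\le\Psi\le2nL\Lambda$, which gives $0\le b\le1/L$ and $a\ge1-2\theta\ge1/2$.

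Call an agent *honest* if it reports its true labels and $A_i=H$. Like Meir et al. (2008), we allow some agents to be honest even against their own interest.

In the next section, an agent's risk will differ slightly from its error rate on its points. We therefore analyze the mechanism for arbitrary risk functions $R_i:H\to[0,1]$, under the following condition.

**Definition 5.** A concept $h^*\in H$ *fits* agent $i$ if it mislabels at most an $\eta$ fraction of $i$'s points, and
$$|R_i(h)-\Delta_i(h,h^*)|\le\eta\quad\text{for all }h\in H.$$

In the present setting this just says $R_i(h^*)\le\eta$, since the second condition then follows from the triangle inequality.

**Theorem 6.** *Suppose that some $h^*\in H$ fits every agent, and that each agent is honest or sends an undominated message. Then, with probability at least $1-2\theta$, Mechanism 1 returns a concept $h$ with $R_i(h)\le2\theta$ for every agent $i$.*

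*Proof.* Fix an active agent $i$. Let $\beta=R_i(B)$, and let $\mu$ be the average of $R_i$ over $T$. Branches (c) and (d) together contribute

$$E=a\mu+b\beta$$

to $i$'s risk. Note that $a+b$ does not depend on the messages. In both lemmas below we fix arbitrary messages of the other agents, and primes denote values after $i$ changes its message.

**Lemma 7.** *Every message of agent $i$ with $\Delta_i(z_i,h^*)>\theta/2$ is strictly dominated.*

*Proof.* Let $i$ instead label its points as $h^*$ does and report $A_i'=\emptyset$. Its new nominee agrees with $h^*$ on its points, so $\Delta_i(\cdot,z_i')=\Delta_i(\cdot,h^*)$. In branch (a), its risk falls by at least

$$\frac\theta n\left(\frac\theta2-2\eta\right)\ge\frac{\theta^2}{4n}\ge\frac5L .$$

In branch (b), its risk rises by at most $1/L$.

Let $V$ be the set of concepts accepted by all of the agents $1,\dots,i-1$, with $V=H$ if $i=1$. The ranks of concepts outside $V$ do not depend on $i$'s message, and exceed $(n-i+1)(L+1)$. The ranks of concepts in $V$ never exceed that number.

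If $V=\emptyset$, then $T'=T$. Otherwise both $T$ and $T'$ are subsets of $V$. Since $i$ now rejects everything, $T'$ consists of the minimizers of $\lfloor L\Delta_i(\cdot,h^*)\rfloor$ over $V$. For $h'\in T'$ and $h\in T$ we get

$$R_i(h')\le\Delta_i(h',h^*)+\eta\le\Delta_i(h,h^*)+\frac1L+\eta\le R_i(h)+\frac1L+2\eta .$$

In either case $\mu'-\mu\le2/L$. Hence

$$E'-E=a'(\mu'-\mu)+(b'-b)(\beta-\mu)\le\frac2L+\frac1L .$$

Altogether, $i$'s risk falls by at least $1/L$. □

**Lemma 8.** *Every message of agent $i$ with $\Delta_i(z_i,h^*)\le\theta/2$ and $h^*\notin A_i$ is strictly dominated.*

*Proof.* Let $i$ add $h^*$ to $A_i$, so that it now accepts $h^*$. We have $R_i(h^*)\le\eta$. By the triangle inequality, $R_i(g_i)+R_i(g_i')>\theta-2\eta$. Therefore

$$\beta-\eta\ge\frac{\theta-2\eta}{2n}-\eta\ge\frac\theta{4n},\qquad\text{and so}\qquad\kappa(\beta-\eta)\ge\eta.\tag{4}$$

Branch (a) is unchanged. Branch (b) strictly improves, because with positive probability it now returns $h^*$ in place of a draw from $B$. It remains to show that $E'\le E$.

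The rank of $h^*$ stays the same or falls, and no other rank changes. If its rank stays the same, or remains above $\tau$, then $E'=E$. Otherwise, let $D=\Psi-\Psi'$, so that

$$E'-E=a(\mu'-\mu)+\kappa D(\mu'-\beta).$$

Suppose first that the rank of $h^*$ falls below $\tau$. Then $T'=\{h^*\}$ and $\mu'\le\eta$. Also $D\ge\Lambda+1-\sum_{t\le|T|}1/t\ge1$. By (4),

$$E'-E\le\eta-\kappa(\beta-\eta)\le0 .$$

Suppose instead that the rank of $h^*$ falls to exactly $\tau$. Then $h^*$ joins $T$, and $D=1/(|T|+1)$ is precisely the probability that it is drawn from $T'$. Thus $\mu'-\mu=D\,(R_i(h^*)-\mu)$, and in particular $\mu'\le\mu+\eta$. Using $\kappa\le a\le1$ and (4),

$$E'-E\le D\big[a(\eta-\mu)+\kappa(\mu+\eta-\beta)\big]\le D\big[\eta-\kappa(\beta-\eta)\big]\le0 .\qquad\square$$

By the two lemmas, an active agent that sends an undominated message accepts $h^*$ and has $\Delta_i(z_i,h^*)\le\theta/2$. The same is true of an honest active agent. Its nominee makes no more errors than $h^*$, so $\Delta_i(z_i,h^*)\le2\eta\le\theta/2$.

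Hence $h^*$ has rank 0, and every $h\in T$ is accepted by all active agents. It follows that $\Delta_i(h,h^*)\le3\theta/2$ for each active agent. For an inactive agent, $\Delta_i(h,h^*)\le\theta$ holds for every $h\in H$, which also settles the case in which nobody is active. So every $h\in T$ satisfies $R_i(h)\le3\theta/2+\eta\le2\theta$ for all $i$, and branch (d) has probability at least $1-2\theta$. □

The harmonic sum in $\Psi$ is what allows rich classes. A fixed reward for each accepted concept would force the tolerated noise $\eta$ to shrink in proportion to $1/|H|$. Our reward matches the probability that the new concept displaces another, so $\eta$ shrinks only in proportion to $1/\ln|H|$.

## A Learning Theoretic Setting

Now each agent $i$ has a distribution $\rho_i$ over $\mathcal X$ and a private labeling function $Y_i:\mathcal X\to\{+,-\}$. Its subjective risk is

$$R_i(c)=\Pr_{x\sim\rho_i}[c(x)\ne Y_i(x)].$$

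The global risk is $R=\sum_iw_iR_i$, for arbitrary public weights that sum to one. Each agent knows its own risk function. The mechanism need not know the distributions, and only draws unlabeled points from them. The previous setting is the special case in which $\rho_i$ is uniform on $X_i$.

Let $C$ have VC dimension $d\ge1$. We make the customary measurability assumptions, and use two classical inequalities combined with Sauer's lemma (Vapnik and Chervonenkis 1971; Anthony and Bartlett 1999). Take $u$ i.i.d. examples from any distribution on $\mathcal X\times\{+,-\}$, and let $\mathrm{err}$ and $\widehat{\mathrm{err}}$ denote true and empirical error. For every $t>0$,

$$\Pr\big[\exists c\in C:\ |\mathrm{err}(c)-\widehat{\mathrm{err}}(c)|>t\big]\le4(2u+1)^de^{-ut^2/8},\tag{5}$$

$$\Pr\big[\exists c\in C:\ \mathrm{err}(c)>2\,\widehat{\mathrm{err}}(c)+t\big]\le4(2u+1)^de^{-ut/8}.\tag{6}$$

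Given $\epsilon\in(0,1]$, set $\theta=\epsilon/9$. Let $N$ be the least positive integer with

$$4(2N+1)^de^{-N\theta/8}\le\theta .$$

Then $N=O((d/\theta)\ln(d/\theta))$. For a sample size $m$, put $\Lambda=1+d\ln(Nm+1)$, and define $\eta$ by (3) with $N$ in place of $n$. Choose the least positive integer $m$ with

$$4N(2m+1)^de^{-m\eta^2/72}\le\theta.\tag{7}$$

Since $1/\eta=O(N^4\Lambda/\theta^5)$ grows only logarithmically with $m$, this $m$ exists and is polynomial in $d/\theta$. In particular, $\Lambda=O(d\ln(d/\theta))$.

**Mechanism 2**

1. Draw agents $i_1,\dots,i_N$ independently according to the weights. The distinct agents drawn form the *committee*.
2. For each member $i$, draw $m$ points i.i.d. from $\rho_i$.
3. Form $H\subseteq C$ by taking one representative of each labeling that $C$ induces on the pooled points. Announce the committee, the points and $H$.
4. Run Mechanism 1 on the committee, with parameters $\theta$ and $\Lambda$ and with $N$ in place of $n$.

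By Sauer's lemma $|H|\le(Nm+1)^d$, so $\Lambda$ is a valid parameter. Domination refers to the finite game played in step 4, in which each member evaluates outcomes by its *true* risk $R_i$.

**Theorem 9.** *Let $C$ have VC dimension $d\ge1$, and let $\epsilon\in(0,1]$. Assume that each committee member is honest or sends an undominated message. Then, for any number of agents and any weights, distributions and labeling functions, Mechanism 2 returns a concept in $C$ whose expected global risk is at most*

$$\alpha\,r^*+\epsilon,\qquad\text{where }\ \alpha=O\!\left(\frac{d^6\ln^6(2d/\epsilon)}{\epsilon^{10}}\right).$$

*It consults $O((d/\epsilon)\ln(2d/\epsilon))$ agents and requests $\mathrm{poly}(d/\epsilon)$ labels.*

*Proof.* Fix any $c^*\in C$, and let $h^*\in H$ be its representative. We show that $h^*$ is likely to fit the whole committee, and then that the committee represents the population.

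By Markov's inequality, each draw has $R_{i_t}(c^*)>\eta/3$ with probability at most $3R(c^*)/\eta$. Let $\hat R_i$ be the error rate on member $i$'s sampled points under its true labels. By (5) and (7), except with probability $\theta$ we have $|R_i(c)-\hat R_i(c)|\le\eta/3$ for all members $i$ and all $c\in C$.

Suppose that this holds, and that $R_i(c^*)\le\eta/3$ for all members. Then $\hat R_i(h^*)=\hat R_i(c^*)\le2\eta/3$, and for every $h\in H$,

$$|R_i(h)-\Delta_i(h,h^*)|\le|R_i(h)-\hat R_i(h)|+\hat R_i(h^*)\le\eta .$$

So $h^*$ fits every member. By Theorem 6, the output $h$ satisfies $R_i(h)\le2\theta$ for all members, except with total probability at most

$$\frac{3N}\eta R(c^*)+3\theta.\tag{8}$$

Next, writing $x_+=\max(x,0)$, let

$$G=\sup_{c\in C}\Big(R(c)-\frac2N\sum_{t=1}^NR_{i_t}(c)\Big)_+ .$$

For the analysis only, draw one more point from $\rho_{i_t}$ for each $t$, and label it by $Y_{i_t}$. These $N$ examples are i.i.d. from a distribution under which $\mathrm{err}=R$. Conditional on $i_1,\dots,i_N$, the expectation of $\widehat{\mathrm{err}}(c)$ is $\frac1N\sum_tR_{i_t}(c)$. By Jensen's inequality, (6) and the choice of $N$,

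$$\mathbb E[G]\le\mathbb E\Big[\sup_{c\in C}\big(R(c)-2\,\widehat{\mathrm{err}}(c)\big)_+\Big]\le\theta+\theta .$$

Outside the failure event in (8) we have $R(h)\le4\theta+G$, and on it we have $R(h)\le1$. Therefore

$$\mathbb E[R(h)]\le\frac{3N}\eta R(c^*)+9\theta .$$

Taking the infimum over $c^*$ proves the theorem, with $\alpha=3N/\eta=O(N^5\Lambda/\theta^5)$. □

**Remark 10.** If $r^*\le\epsilon/\alpha$, the expected risk is at most $2\epsilon$. A designer who knows an upper bound $\bar r>0$ on $r^*$ can thus obtain risk $(d^6\bar r)^{1/11}$, up to constant and logarithmic factors. We have not tried to optimize the exponents. In contrast, the obstacle in Theorem 3 persists even if the SP mechanism is told $\bar r$.

**Remark 11.** Finite VC dimension is necessary if the number of agents consulted is to be independent of $n$. Suppose that $C$ shatters $n$ points, give one to each of $n$ equally weighted agents, and choose the labels uniformly at random. Then $r^*=0$, yet any mechanism that hears from at most $N$ agents has expected risk at least $(1-N/n)/2$. So the classes that can be learned at low noise from a bounded number of agents sending undominated messages are exactly the classes of finite VC dimension.

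## Conclusions

Adding one threshold to the two constant hypotheses prevents every strategyproof mechanism from learning almost consistent data. If agents are assumed only to avoid strictly dominated messages, however, then every VC class can be learned at polynomially small noise. This requires no payments, no shared inputs, and no bound on the amount of data an agent holds.

Several questions remain. We do not know whether a constant factor $\alpha$ is attainable for general VC classes in undominated strategies, or whether a single mechanism can adapt to an unknown noise level. Our analysis treats individual agents who minimize expected risk, and does not cover coalitions. Finally, the approval sets can have size $(2d/\epsilon)^{O(d)}$, and it would be useful to find succinct messages for classes such as linear separators.
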